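# Two-edge connected subgraphs with bounded rings: Approximate separation and hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fortz, Mahjoub, McCormick and Pesneau formulated the design of 2-edge connected networks with rings of at most $K$ edges by cut and cycle inequalities, and separated the cycle inequalities in polynomial time for $K\le 4$. For large $K$, the best published guarantee for approximate separation is $0.44K+O(1)$. We give a randomized polynomial time algorithm with guarantee $(0.19+o(1))K$ as $K\to\infty$. It rounds a semidefinite relaxation, and its guarantee lies below the integrality gap of the usual linear one. Assuming the Unique Games Conjecture, of which a proof was released in 2026, we show that a guarantee of $0.178K-O(1)$ is NP-hard to obtain. Under the same assumption, the known factor $4/3$ for $K=5$ is optimal. The same bounds hold for length-bounded edge cuts in undirected graphs, where the known hardness was of order $\sqrt K$.

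## 1. Introduction

A network survives the failure of a link if the traffic on that link can be sent along a detour, and in practice the detour should be short. This leads to the *2-edge connected subgraph with bounded rings problem*. Given a graph $G=(V,E)$ with edge costs and an integer $K\ge3$, one seeks a cheapest 2-edge connected spanning subgraph in which each edge lies on a cycle with at most $K$ edges. The node version was introduced by Fortz, Labbé and Maffioli [3].

Fortz et al. [4] formulated the problem in the edge variables by means of cut and cycle inequalities. Separating the latter amounts to the *minimum $B$-path cut problem* (BPCP) with $B=K-1$: find a minimum weight edge set that meets every $(s,t)$-path with at most $B$ edges. They solved this problem exactly for $K\le4$, and within a factor $K-1$ in general.

BPCP is NP-hard for $B\ge4$; see Baier et al. [1] and Mahjoub and McCormick [10]. In [1], Baier et al. obtained a ratio of about $B/2$ and a hardness factor of $1.1377$. Chlamtáč and Kolman [2] improved the ratio to $4/3$ for $B=4$ and to $0.44B+O(1)$ in general, by rounding the linear relaxation on paths. Under the Unique Games Conjecture [6], Lee [9] proved a hardness factor of $\Omega(B)$ for node cuts and for directed graphs. For undirected edge cuts, the case that arises from cycle inequalities, he obtained $\Omega(\sqrt B)$ and asked whether better algorithms exist.

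In this paper we determine, within 7% as $K\to\infty$, how well the cycle inequalities can be separated. Theorem 1 gives a randomized algorithm with ratio $(0.19+o(1))K$. The path relaxation has gap at least $(K+1)/5$, so no comparison with its value can prove such a ratio. Theorem 2 gives, under the Unique Games Conjecture, a hardness factor of $0.178K-O(1)$, which settles the order of growth left open by Lee. It also gives the tight factor $4/3$ for $K=5$, stated in [2] for node cuts. A proof of the conjecture has been released by OpenAI [12], and with it these hardness results are unconditional. The additive constant in Theorem 1 is very large, and we claim no better algorithm for small $K$.

Our relaxation is the basic semidefinite program studied by Raghavendra [13], and one step of the rounding uses the random hyperplane of Goemans and Williamson [5]. Its role here is to choose the *parity* of the class of a node when two consecutive classes are available.

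The hardness proof follows the reduction scheme of Khot et al. [7] and Lee [9], and starts from a variant of the series-parallel examples of [1, 10]. Unlike Lee, we apply Mossel's theorem [11] to the edges that are too heavy to cut. For this we perturb their distributions so that the supports become connected, a device used for strict constraints by Kumar et al. [8].

Section 2 states the separation problem and its relaxations. Section 3 presents the algorithm, Section 4 the hardness result, and Section 5 some concluding remarks.

We end this section with notation. Graphs are undirected. We write $x(F)=\sum_{e\in F}x_e$, and $\delta(W)$ for the set of edges with exactly one end in $W$. For real numbers, $y^+=\max(y,0)$ and $[y]_0^d=\min(y^+,d)$.

## 2. Formulation and associated relaxations

The formulation of [4] consists of the integrality constraints, the *trivial inequalities* $0\le x_e\le1$, the *cut inequalities* $x(\delta(W))\ge2$ for $\emptyset\ne W\ne V$, and the *cycle inequalities*
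$$x(T^e_\Pi)\ge x_e. \tag{2.1}$$
Here $\Pi=(V_0,\dots,V_K)$ is a partition of $V$ into nonempty sets and $e$ joins $V_0$ to $V_K$. The set $T^e_\Pi$ consists of the edges other than $e$ that join classes $V_i,V_j$ with $|i-j|\ge2$. Partitions with more classes give dominated inequalities.

Let $\lambda\ge1$, and let $\bar x$ satisfy the cut and trivial inequalities, which can be checked in polynomial time. The *$\lambda$-separation problem* is to find a cycle inequality violated by $\bar x$, or else to assert correctly that $\lambda\bar x(T^e_\Pi)\ge\bar x_e$ for all $\Pi$ and $e$. Exact separation is the case $\lambda=1$.

Given terminals $s,t$ and weights $w\ge0$, a *labeling* is a map $\ell:V\to\{0,\dots,K\}$ with $\ell(s)=0$ and $\ell(t)=K$. An edge $uv$ *jumps* if $|\ell(u)-\ell(v)|\ge2$. The weight $w(\ell)$ is the total weight of the edges that jump, and $\mathrm{opt}$ is the least weight of a labeling.

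**Lemma 1.** *The value $\mathrm{opt}$ is the optimum of BPCP for $B=K-1$. Moreover, let $\bar x$ satisfy the cut and trivial inequalities, and let $e=st$. If a labeling of $G-e$ has $\bar x$-weight less than $\bar x_e$, then its classes define a violated cycle inequality whose left hand side is that weight.*

*Proof.* Every $(s,t)$-path with fewer than $K$ edges contains an edge that jumps. Conversely, if $C$ is a $(K-1)$-path cut, only edges of $C$ jump under $\ell(v)=\min(K,\mathrm{dist}_{G-C}(s,v))$.

For the second statement we need only check that no class is empty. Otherwise, let $W$ be the union of the classes below an empty one. All edges of $\delta(W)\setminus\{e\}$ jump, and their weight is at least $2-\bar x_e\ge\bar x_e$, a contradiction. □

Every cycle inequality comes from a labeling. Hence a $\lambda$-approximation algorithm for BPCP, applied to each edge $e$, solves the $\lambda$-separation problem.

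The *path relaxation* minimizes $\sum_e w_ez_e$ over the vectors $z\ge0$ with $z(Q)\ge1$ for every $(s,t)$-path $Q$ with fewer than $K$ edges.

**Remark 1.** *The integrality gap of the path relaxation is at least $(K+1)/5$.*

*Proof.* Let $k=\lfloor K/2\rfloor$. Take an $(s,t)$-path of $4k$ edges of weight $K$, divided into $k$ blocks of four edges. To each block $v_0,\dots,v_4$ add the chords $v_0v_2$, $v_2v_4$, $v_0v_4$, of weight 1. After the removal of $j$ chords of a block, its ends are at distance at most $j+1$. Thus $\mathrm{opt}\ge K-k$.

Give an edge spanning $j$ steps the value $(j-1)/(4k-K+1)$. This solution is feasible and costs $5k/(4k-K+1)$. The ratio of the two bounds is $(K+1)/5$. □

We use instead the following program, with a unit vector $b_0$ and vectors $b_{v,i}$ for $v\in V$ and $0\le i\le K$:
$$
\begin{aligned}
\min\ &\sum_{e\in E}w_e\eta_e,\qquad \eta_{uv}:=\sum_{|i-j|\ge2}\langle b_{u,i},b_{v,j}\rangle,\\
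\text{s.t. }&\textstyle\sum_i b_{v,i}=b_0,\quad \langle b_{v,i},b_{v,j}\rangle=0\qquad(v\in V,\ i\ne j),\\
&\langle b_{u,i},b_{v,j}\rangle\ge0\qquad(uv\in E,\ 0\le i,j\le K),\\
&b_{s,0}=b_{t,K}=b_0 .
\end{aligned}\tag{2.2}
$$
Each labeling gives a feasible solution of the same weight. The case $\mathrm{opt}=0$ is detected by a breadth-first search. Otherwise, for any fixed $\varepsilon>0$, a feasible solution of value at most $(1+\varepsilon)\mathrm{opt}$ can be computed in polynomial time.

The numbers $\mu_v(i)=\|b_{v,i}\|^2$ form a probability distribution. For an edge $uv$, the numbers $\langle b_{u,i},b_{v,j}\rangle$ form the law of a random pair $(X_u,X_v)$ with marginals $\mu_u$ and $\mu_v$, and $\eta_{uv}=\Pr[|X_u-X_v|\ge2]$. We put $F_v(i)=\sum_{j\le i}\mu_v(j)$ for all $i\in\mathbb Z$.

## 3. A separation algorithm

This section is devoted to the following result.

**Theorem 1.** *For every $\varepsilon>0$ there are a constant $C_\varepsilon$ and a randomized algorithm, polynomial in $K$ and the size of the input, that finds a labeling of expected weight at most*
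$$\big((0.19+\varepsilon)K+C_\varepsilon\big)\,\mathrm{opt}.$$
*Consequently, with high probability, the $\lambda$-separation problem can be solved in polynomial time for $\lambda=(0.19+o(1))K$ as $K\to\infty$.*

The algorithm gives each node a real position, stretches the positions periodically, and rounds them to integers.

Fix a sufficiently small $\delta>0$, and put
$$P=\lceil\delta^{-2}\rceil,\qquad\gamma=\delta^3,\qquad J=\lceil\delta^{-5}\rceil .$$
The notation $O(\cdot)$ hides absolute constants, and $O_\delta(\cdot)$ hides constants depending only on $\delta$. Choose an integer $S_0\ge6/\gamma$, depending only on $\delta$, so large that every term $O_\delta(1/S)$ below is at most $\delta^3$ when $S\ge S_0$. Let
$$T=2^JS_0,\qquad H=K+2T,\qquad \xi_e=H\eta_e .$$
We shall show that each edge $e$ jumps with probability at most $(0.19+O(\delta))\xi_e$.

### 3.1. Positions and parities

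Choose $S$ uniformly in $\{2S_0,4S_0,\dots,2^JS_0\}$ and, independently, $h$ uniformly in $[K,K+T]$. For a node $v$, let
$$A_v(i)=i+HF_v(i)\quad(i\in\mathbb Z),\qquad N_v(y)=\min\{i: A_v(i)\ge y\}.$$
Let $W_v=\{i: h\le A_v(i)<h+S\}$, which is the set of integers in $[N_v(h),N_v(h+S))$. The *position* and the *width* of $v$ are
$$c_v=\frac1S\int_h^{h+S}N_v(y)\,dy,\qquad \kappa_v=\frac{|W_v|}{S}\in[0,1].$$
Since $K\le h<h+S\le H$, we have $c_s=0$, $c_t=K$ and $\kappa_s=\kappa_t=0$.

Let $y_v=\sum_{i\in W_v}(-1)^ib_{v,i}$. Draw a standard Gaussian vector $g$. The *parity* $\sigma_v$ is 0 if $\langle g,y_v\rangle\ge0$, and 1 otherwise.

The intervals $[A_v(i-1),A_v(i)]$, of length $1+H\mu_v(i)$, are the *gaps* of $v$. A gap is *long* if its length exceeds $\gamma S$. We call $v$ *regular* if no long gap has an endpoint in $[h-S,h+2S]$.

**Lemma 2.** *Each node is regular with probability at least $1-72\delta^2$.*

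*Proof.* Let $I=[K-T,K+3T]$, and let $n_S$ be the number of gaps longer than $\gamma S$ that meet $I$. Given $S$, the node fails to be regular with probability at most $6n_SS/T$.

Consider $\sum_S n_SS$, taken over the $J$ possible values of $S$. A gap of length $y$ contained in $I$ contributes at most $2y/\gamma$. At most two other gaps meet $I$, and each contributes at most $2T$. The sum is therefore at most $8T/\gamma+4T\le12T/\gamma$. The probability of failure is at most $72/(\gamma J)\le72\delta^2$. □

Let $\psi(a)=\sin^2(\pi a/2)$. Part (c) of the next lemma is where the semidefinite constraint is used. It says that the ends of an edge have closer positions when they are likely to receive the same parity.

**Lemma 3.** *Fix $S$ and $h$. Let $uv$ be an edge with $\xi:=\xi_{uv}\le6$, and let $a=\Pr_g[\sigma_u=\sigma_v]$.*

*(a) We have $|c_u-c_v|\le6$ and $|\kappa_u-\kappa_v|\le12/S$. If $\xi\le1$, then $|c_u-c_v|\le1$.*

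*(b) We have $|c_u-c_v|\le1-\kappa_u+\kappa_u\xi+O(1/S)$.*

*(c) If $u$ is regular and $\kappa_u>0$, then $c_v-c_u\le(1-\kappa_u)(1-\psi(a))+\kappa_u\xi+O(\gamma)$.*

*Proof.* Let $f_i=\Pr[X_u=X_v=i]$. We have
$$F_v(i)-F_u(i-1)=\Pr[X_u\ge i\ge X_v]-\Pr[X_u<i<X_v]\ge f_i-\eta_{uv},$$
and hence
$$A_v(i)\ge A_u(i-1)+1-\xi+Hf_i. \tag{3.1}$$
Thus $A_v(i+6)\ge A_v(i+1)+5\ge A_u(i)$, and $A_v(i+1)\ge A_u(i)$ if $\xi\le1$. By symmetry $|N_u-N_v|\le6$, and $|N_u-N_v|\le1$ if $\xi\le1$. This proves (a).

Let $\varphi(y)=[(h+S-y)/S]_0^1$. Then $c_v=\sum_{i\ge0}\varphi(A_v(i))$ and $\varphi(A_u(-1))=1$, so
$$c_v-c_u-1=\sum_{i\ge0}\big(\varphi(A_v(i))-\varphi(A_u(i-1))\big).$$
Let $W^\circ=\{i: i-1\in W_u,\ i\in W_u\}$. For $i\in W^\circ$, the right hand side of (3.1) is at most $A_u(i)<h+S$, because $f_i\le\mu_u(i)$. So the term of index $i$ is at most $(\xi-1-Hf_i)/S$.

Any other term is at most $5/S$, and can be positive only if $h<A_u(i-1)<h+S+5$. This leaves at most six indices outside $W^\circ$. With $f=(H/S)\sum_{i\in W^\circ}f_i$, we obtain
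$$c_v-c_u\le1-\kappa_u+\kappa_u\xi-f+O(1/S). \tag{3.2}$$
Together with the symmetric inequality and (a), this gives (b).

Now assume the hypotheses of (c). As $W_u\neq\emptyset$, no gap of $u$ contains $[h-S,h+2S]$. By regularity, no long gap meets this interval. Let $Z$ be the set of integers within distance 8 of $N_u(h)$ or $N_u(h+S)$. Since $9\gamma\le1$, the gaps with index in $Z$ meet the interval and are not long. Therefore
$$H\mu_u(Z)=O(\gamma S),\qquad H\mu_u(W_u)=(1-\kappa_u)S+O(\gamma S),$$
where the second estimate follows by summing the lengths of the gaps with index in $W_u$.

Let $Y_u=(-1)^{X_u}\mathbf 1[X_u\in W_u]$, and define $Y_v$ likewise. The second moments of $(Y_u,Y_v)$ are the inner products of $(y_u,y_v)$. The event that $X_u\in Z$ or $|X_u-X_v|\ge2$ has probability $O(\gamma S/H)$.

Outside this event, $X_u\in W_u$ if and only if $X_v\in W_v$, since $|N_u-N_v|\le6$. Also, outside it, $Y_u+Y_v=0$ unless $X_u=X_v\in W^\circ$. Hence both $\frac HS\|y_u\|^2$ and $\frac HS\|y_v\|^2$ equal $1-\kappa_u+O(\gamma)$, and
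$$\tfrac HS\|y_u+y_v\|^2\le4f+O(\gamma).$$
If $y_u$ and $y_v$ are nonzero, their angle is $\pi(1-a)$. In all cases, therefore,
$$4\psi(a)\|y_u\|\|y_v\|=2\|y_u\|\|y_v\|+2\langle y_u,y_v\rangle\le\|y_u+y_v\|^2 .$$
Thus $(1-\kappa_u)\psi(a)\le f+O(\gamma)$, and (c) follows from (3.2). □

### 3.2. Stretching the positions

We use eight *levels* $d$, with the weights $m_d$ of Table 1. Put $R_d=\sum_{d'<d}(d-d')m_{d'}$. The table shows that $0.19R_d>(\sqrt d-1)^2$ for every level $d\ge2$.

**Table 1.** Levels and weights

| $d$ | 1 | 2 | 3 | 4 | 5 | 8 | 16 | 32 |
|---|---|---|---|---|---|---|---|---|
| $m_d$ | 0.935 | 1.04 | 0.44 | 0.31 | 0.46 | 0.56 | 1 | 1 |
| $R_d$ | 0 | 0.935 | 2.91 | 5.325 | 8.05 | 17.605 | 47.565 | 123.485 |
| $0.19R_d\ge$ | 0 | 0.177 | 0.552 | 1.011 | 1.529 | 3.3449 | 9.037 | 23.46 |
| $(\sqrt d-1)^2\le$ | 0 | 0.172 | 0.536 | 1 | 1.528 | 3.3432 | 9 | 21.69 |

For $\kappa\in[0,1]$, let $\rho=\min(1,1-\kappa+\delta)$. In increasing order of $d$, define
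$$q_d=\min\Big(\frac{0.19\,m_d}{\kappa},\ 1-\sum_{d'<d}q_{d'}\Big),\qquad p_d=d\rho q_d,$$
with $1/0=\infty$. As $0.19\sum_dm_d>1$, the $q_d$ sum to 1. They are Lipschitz functions of $\kappa$, and $q_1=1$ when $\kappa\le0.17$.

**Lemma 4.** *If $\delta$ is small enough, then $\sum_dp_d\le1$ for all $\kappa\in[0,1]$.*

*Proof.* For $\kappa\le0.17$ the sum is $\rho\le1$. For $\kappa\in[0.17,1]$ we claim that $(1-\kappa)\sum_d dq_d<1$. Let $d$ be the largest level with $q_d>0$. The claim is clear if $d=1$ or $\kappa=1$. Otherwise,
$$\kappa\sum_{d'}d'q_{d'}=d\kappa-0.19R_d<d\kappa-(\sqrt d-1)^2\le\frac\kappa{1-\kappa}.$$
The last step is the inequality $d(1-\kappa)+1/(1-\kappa)\ge2\sqrt d$. This proves the claim.

By continuity, $(1-\kappa)\sum_d dq_d$ is bounded away from 1 on $[0.17,1]$. The lemma follows, since $\rho\le1-\kappa+\delta$ and $\sum_d dq_d\le32$. □

Divide $[0,1)$ into consecutive *pieces* of lengths $p_d$, one for each level, followed by a *flat piece* of length $1-\sum_dp_d$. Repeat this division with period 1. Let $\Psi_\kappa$ be the continuous function with $\Psi_\kappa(0)=0$ that has slope $1/(d\rho)$ on the pieces of level $d$ and slope 0 on the flat pieces.

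Since $\sum_dq_d=1$, the function $\Psi_\kappa(y)-y$ has period 1. For $\kappa\le\delta$, $\Psi_\kappa$ is the identity. The ends of the pieces and the slopes are $O_\delta(1)$-Lipschitz in $\kappa$. Hence, uniformly in $y$,
$$|\Psi_\kappa(y)-\Psi_{\kappa'}(y)|=O_\delta(|\kappa-\kappa'|). \tag{3.3}$$

We need one more property of the weights. For $d\in\{2,3\}$ and $\nu\ge0$, let
$$L_d(\nu)=\tfrac12(d-1-|\nu-d|)^+,\qquad D_d(\nu)=\tfrac12(d-1-|\nu-2d|)^+,$$
and let $L_d=D_d=0$ for the other levels. Put
$$\Phi_0(\nu)=\sum_dm_d\big([\nu-d]_0^d-D_d(\nu)\big),\qquad \Phi_1(\nu)=\sum_dm_d\big(L_d(\nu)+D_d(\nu)\big).$$
Both functions vanish on $[0,1]$.

**Lemma 5.** *For $\nu\ge1$ and $a\in[0,1]$, we have $\Phi_0(\nu)+a\Phi_1(\nu)\le\nu-1+\psi(a)$.*

*Proof.* We first show that
$$ya\le\psi(a)+y^2/9\qquad\text{for } y\in[0,1]. \tag{3.4}$$
For $a\le1/3$, concavity of the sine gives $\psi(a)\ge9a^2/4$, which suffices. For $a\ge1/3$, we have $ya-y^2/9\le a-1/9$. Now $\psi(a)-a$ equals $-1/12$ at $a=1/3$, increases on $[1/3,1/2]$, and is nonnegative on $[1/2,1]$ by concavity. This proves (3.4).

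The functions $\Phi_0$ and $\Phi_1$ are affine between consecutive columns of the following table.

| $\nu$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $\Phi_0$ | 0 | 0.935 | 1.975 | 2.935 | 3.985 | 4.975 | 5.965 | 6.955 | 8.995 |
| $\Phi_1$ | 0 | 0.74 | 0.44 | 0.74 | 0.22 | 0.44 | 0.22 | 0 | 0 |
| $\Phi_1^2/9\le$ | 0 | 0.061 | 0.022 | 0.061 | 0.006 | 0.022 | 0.006 | 0 | 0 |

In every column $\Phi_0+\Phi_1^2/9\le\nu-1$. By (3.4), the lemma holds at these points, and hence on $[1,10]$. For $\nu\ge10$, $\Phi_1$ vanishes and $\Phi_0$ has slope at most 1. □

### 3.3. Rounding

All random choices below are independent.

**Algorithm 3.1.** Rounding a solution of (2.2)

1. Draw $S$, $h$ and $g$, and compute $c_v$, $\kappa_v$ and $\sigma_v$ for each node $v$.
2. Draw $\omega$ uniformly in $[0,1)$. Put $z_v=P\,\Psi_{\kappa_v}(c_v/P+\omega)-P\omega$.
3. If $c_v/P+\omega$ lies in a piece of $\Psi_{\kappa_v}$ of level $d\in\{2,3\}$, at distance at least $7/P$ from its ends, put $\beta_v=1-1/d$. Otherwise put $\beta_v=0$.
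4. For $i\in\mathbb Z$, put $\chi_v(i)=i-\beta_v/2$ if $i\equiv\sigma_v\pmod 2$, and $\chi_v(i)=i+\beta_v/2$ otherwise.
5. Draw $\theta$ uniformly in $[0,2)$. Let $r_v=\max\{i:\chi_v(i)\le z_v+\theta\}$, and return $\ell(v)=[r_v-\lfloor\theta\rfloor]_0^K$.

As $\kappa_s=\kappa_t=0$, we have $z_s=0$, $z_t=K$ and $\beta_s=\beta_t=0$. Thus $\ell$ is a labeling. An edge $uv$ can jump only if $|r_u-r_v|\ge2$.

**Lemma 6.** *An edge $uv$ with $\xi_{uv}\le\delta/4$ never jumps.*

*Proof.* Name the ends so that $\beta_u\ge\beta_v$, and so that $\kappa_u\ge\kappa_v$ if $\beta_u=0$. A jump requires $|z_u-z_v|>1-(\beta_u+\beta_v)/2$. It therefore suffices to show that $|z_u-z_v|\le1-\beta_u$.

If $\kappa_u\le\delta$, then $\beta_u=0$ and $\kappa_v\le\delta$. Hence $|z_u-z_v|=|c_u-c_v|\le1$ by Lemma 3(a).

Otherwise, the value of $\rho$ at $\kappa_u$ is $1-\kappa_u+\delta$, and Lemma 3(b) gives
$$|c_u-c_v|\le\rho-\delta/2\le\rho(1-\delta/2).$$
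By Step 3, the slope of $\Psi_{\kappa_u}$ between $c_u/P+\omega$ and $c_v/P+\omega$ is at most $(1-\beta_u)/\rho$. Using (3.3) and $1-\beta_u\ge1/3$, we get
$$|z_u-z_v|\le(1-\beta_u)(1-\delta/2)+O_\delta(1/S)\le1-\beta_u .\qquad\square$$

**Lemma 7.** *An edge $uv$ with $\xi:=\xi_{uv}\le6$ jumps with probability at most $0.19\,\xi+O(\delta^2)$.*

*Proof.* By Lemma 2, we may fix $S$ and $h$ such that both ends are regular. Name the ends so that $c_v\ge c_u$, and let $\kappa=\kappa_u$.

If $\kappa\le\delta/2$, then $z=c$ and $\beta=0$ at both ends. By Lemma 3(b), the probability of a jump is at most $(c_v-c_u-1)^+\le\delta\xi+O(1/S)$, as required. So assume that $\kappa>\delta/2$. Take $\rho$ and $p_d$ at $\kappa$, and let
$$\nu=(c_v-c_u)/\rho,\qquad a=\Pr_g[\sigma_u=\sigma_v].$$

Except with probability $O(1/P)=O(\delta^2)$, the point $c_u/P+\omega$ is at distance at least $14/P$ from all ends of pieces of $\Psi_\kappa$. Fix such an $\omega$. By Lemma 3(a), the points $c_u/P+\omega$ and $c_v/P+\omega$ lie in corresponding pieces of $\Psi_{\kappa_u}$ and $\Psi_{\kappa_v}$, at distance at least $7/P$ from their ends.

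If these pieces are flat, there is no jump. If they have level $d$, then $\beta_u=\beta_v=:\beta$ and, by (3.3),
$$\Delta:=|z_v-z_u|=\nu/d+O_\delta(1/S).$$

We compute the probability over $\theta$ that $|r_u-r_v|\ge2$. By symmetry, suppose for this computation that $z_v\ge z_u$. Then $r_u\ge r_v+2$ is impossible. The values of $z_u+\theta$ for which $r_u=i-1$ and $r_v\ge i+1$ form an interval of length
$$\big[\Delta-(\chi_v(i+1)-\chi_u(i))\big]_0^{\chi_u(i)-\chi_u(i-1)} .$$
We average this over the two parities of $i$. If $\sigma_u\ne\sigma_v$, the result is
$$\tfrac12[\Delta-1]_0^{1+\beta}+\tfrac12[\Delta-1]_0^{1-\beta}=[\Delta-1]_0^1-\tfrac12(\beta-|\Delta-2|)^+ .$$
If $\sigma_u=\sigma_v$, it is
$$\tfrac12[\Delta-1+\beta]_0^{1+\beta}+\tfrac12[\Delta-1-\beta]_0^{1-\beta}=[\Delta-1]_0^1+\tfrac12(\beta-|\Delta-1|)^+ .$$

Both expressions are nonnegative and 1-Lipschitz in $\Delta$. Averaging over $g$, the probability at level $d$ is, up to $O_\delta(1/S)$, the nonnegative number
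$$\frac1d\Big([\nu-d]_0^d+aL_d(\nu)-(1-a)D_d(\nu)\Big).$$
Level $d$ occurs with probability at most $p_d\le0.19\,d\rho m_d/\kappa$. So the edge jumps with probability at most
$$\frac{0.19\,\rho}{\kappa}\big(\Phi_0(\nu)+a\Phi_1(\nu)\big)+O(\delta^2).$$

If $\nu\le1$, the first term is zero. Otherwise Lemma 5, the inequality $\rho\ge1-\kappa$ and Lemma 3(c) give
$$\rho\big(\Phi_0(\nu)+a\Phi_1(\nu)\big)\le c_v-c_u-\rho(1-\psi(a))\le\kappa\xi+O(\gamma).$$
Since $\gamma/\kappa\le2\delta^2$, the lemma follows. □

*Proof of Theorem 1.* Each edge $e$ jumps with probability at most $(0.19+O(\delta))\xi_e$. This follows from Lemma 6 if $\xi_e\le\delta/4$, from Lemma 7 if $\delta/4<\xi_e\le6$, and from $0.19\cdot6>1$ otherwise. Therefore
$$\mathbb E\,w(\ell)\le(0.19+O(\delta))(K+2T)\sum_ew_e\eta_e .$$
We start from a solution of (2.2) of value at most $(1+\delta)\mathrm{opt}$, and choose $\delta$ small in terms of $\varepsilon$. As $T$ depends only on $\delta$, the first statement follows.

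By Markov's inequality, the best of polynomially many runs exceeds this bound by a factor $1+\delta$ only with exponentially small probability. Lemma 1 then gives the second statement. □

## 4. Hardness of separation

We use two known results. A *unique game* consists of a bipartite graph with sides $\mathcal A$ and $\mathcal B$, and a permutation $\phi_{ab}$ of $\{1,\dots,R\}$ for each edge $ab$. An assignment $\alpha$ satisfies $ab$ if $\alpha(a)=\phi_{ab}(\alpha(b))$. The value of the game is the largest fraction of edges that an assignment satisfies. The following is Khot's conjecture [6], in the form given by [12, Unique Games Theorem].

**(UG)** *For each $\varepsilon_0\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish games of value at least $1-\varepsilon_0$ from games of value at most $\varepsilon_0$.*

Let $f$ be a function on a product space $(\Omega^R,\mu^R)$, with Efron–Stein decomposition $f=\sum_If_I$. The *degree-$D$ influence* of coordinate $p$ is $\sum_{I\ni p,\,|I|\le D}\|f_I\|_2^2$. It is convex in $f$. If $f$ has values in $[0,1]$, each such influence is at most 1, and their sum is at most $D$.

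**Proposition 1** (Mossel [11]; see [9, Theorem 2.1 and Lemma 3.2]). *Let $\Omega$ be finite and $\vartheta>0$. Let $Q$ be a distribution on $\Omega\times\Omega$ whose support is a connected bipartite graph on two copies of $\Omega$. There are $\Gamma,\tau>0$ and $D$ such that the following holds for every $R$. If $f,f':\Omega^R\to[0,1]$ have means at least $\vartheta$ and all degree-$D$ influences less than $\tau$, with respect to the corresponding marginals of $Q^R$, then $\mathbb E_{(x,x')\sim Q^R}f(x)f'(x')\ge\Gamma$.*

**Theorem 2.** *Assume (UG). Let $k,r,K$ be fixed integers with $2\le k<K<rk$, and let*
$$1\le\lambda<\frac{2(K-k)(rk-K+1)}{r(r-1)k}.$$
*Then it is NP-hard to approximate BPCP with $B=K-1$ within a factor $\lambda$, and the $\lambda$-separation problem for ring bound $K$ is NP-hard.*

*Proof.* Let $m=rk$, $q=m-K+1\ge2$ and $\Omega=\{0,\dots,q-1\}$. In this proof, $O(\cdot)$ may depend on $k,r,K$. Fix small rationals $\vartheta>0$ and $\zeta\in(0,1/(qm))$. For $0\le c\le m$ and $U\in[0,1)$, let
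$$X_c(U)=\min\big(q-1,\lfloor q(U+c\zeta)\rfloor\big).$$
Arguments of $X_c$ are reduced modulo 1, and $X_c$ acts on vectors coordinatewise. Let $\mu_c$ be the law of $X_c(U)$ for uniform $U$.

The support of $(X_c(U),X_{c+1}(U))$ consists of all the pairs $(i,i)$ and $(i,i+1)$ in $\Omega^2$, so it is connected. Let $\Gamma,\tau,D$ be valid in Proposition 1 for these $m$ distributions, and let $M=\lceil K/\Gamma\rceil$. Finally, choose $\varepsilon_0$ small in terms of all these constants, and take a game from (UG).

*The graph.* The nodes are $s$, $t$ and the triples $(b,c,x)$ with $b\in\mathcal B$, $0<c<m$ and $x\in\Omega^R$. We read $(b,0,x)$ as $s$ and $(b,m,x)$ as $t$. Write $[a,b,c,x]=(b,c,x\circ\phi_{ab})$, where $(x\circ\phi)_p=x_{\phi(p)}$.

The *test* $(c,j)$ draws $a\in\mathcal A$ with probability proportional to its degree, two independent uniform neighbours $b,b'$ of $a$, and a uniform $U\in[0,1)^R$. It outputs the edge joining
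$$[a,b,c,X_c(U)]\qquad\text{and}\qquad[a,b',c+j,X_{c+j}(U+\tfrac{j-1}q)].$$
We use the *path tests* $(c,1)$ for $0\le c<m$, with multiplier $M$. We also use the *chord tests* $(c,j)$ for $c\in\{0,r,\dots,m-r\}$ and $2\le j\le r$, with multiplier 1.

The weight of an edge is the sum, over all tests, of the multiplier times the probability that the test outputs it. This weighted graph can be built in polynomial time. Since $k\ge2$, it has no edge $st$.

*Games of value at least $1-\varepsilon_0$.* Let $\alpha$ be an optimal assignment, and put $\ell(b,c,x)=[c-x_{\alpha(b)}]_0^K$. This equals 0 for $c=0$ and $K$ for $c=m$, so it is a labeling.

In any test, both $ab$ and $ab'$ are satisfied with probability at least $1-2\varepsilon_0$. In that case, with $u=U_{\alpha(a)}$, the two labels are
$$[c-X_c(u)]_0^K\qquad\text{and}\qquad[c+j-X_{c+j}(u+\tfrac{j-1}q)]_0^K .$$
For $j=1$ they differ by at most 1. For $j\ge2$ the same holds whenever $u<1-(j-1)/q-m\zeta$, since the two values of $X$ then differ by $j-1$ or $j$. Summing over the tests gives
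$$\mathrm{opt}\le\frac{kr(r-1)}{2q}+O(\zeta+M\varepsilon_0). \tag{4.1}$$

*Games of value at most $\varepsilon_0$.* Let $\ell$ be any labeling. On $(\Omega^R,\mu_c^R)$, define
$$f_{b,c,i}(x)=\mathbf 1[\ell(b,c,x)=i],\qquad f_{a,c,i}(x)=\mathbb E_b\,f_{b,c,i}(x\circ\phi_{ab}),$$
where $b$ is a uniform neighbour of $a$. Call $a$ *marked* if some $f_{a,c,i}$ has a coordinate $p$ of degree-$D$ influence at least $\tau$.

We first bound the probability that $a$ is marked. Assign such a coordinate $p$ to each marked $a$. For each $b$, list the coordinates that have degree-$D$ influence at least $\tau/2$ on some $f_{b,c,i}$. The list has at most $2Dm(K+1)/\tau$ members. If it is nonempty, assign a random member to $b$.

By convexity, $\phi_{ab}^{-1}(p)$ is on the list of at least a fraction $\tau/2$ of the neighbours $b$ of a marked $a$. Therefore
$$\Pr[a\text{ is marked}]\cdot\frac{\tau^2}{4Dm(K+1)}\le\varepsilon_0 .$$
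By the choice of $\varepsilon_0$, the node $a$ is marked with probability at most $\vartheta$.

Fix an unmarked $a$. We claim that, conditionally on $a$, the tests contribute at least $K-k-O(\vartheta)$ to $w(\ell)$. Call a label $i$ *frequent at $c$* if $\mathbb Ef_{a,c,i}\ge\vartheta$. If $i$ is frequent at $c$ and some $i'\ge i+2$ is frequent at $c+1$, then by Proposition 1 the test $(c,1)$ contributes at least $M\Gamma\ge K$. So assume that this never happens.

Let $c\in\{0,r,\dots,m-r\}$. Draw one vector $U$ and independent neighbours $b_0,\dots,b_r$ of $a$, and put
$$l_0=\ell[a,b_0,c,X_c(U)],\qquad l_j=\ell[a,b_j,c+j,X_{c+j}(U+\tfrac{j-1}q)]\quad(1\le j\le r).$$
The pair $(l_0,l_j)$ is distributed as the labels in the test $(c,j)$, and $\Pr[l_j=i]=\mathbb Ef_{a,c+j,i}$.

With probability $1-O(\vartheta)$, every $l_j$ is frequent at $c+j$. Then $l_{j+1}\le l_j+1$ for all $j<r$. It follows that at least $l_r-l_0-1$ of the indices $j\in\{2,\dots,r\}$ satisfy $l_j\ge l_0+2$.

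Let $\bar l_c=\sum_i i\,\mathbb Ef_{a,c,i}$. The chord tests starting at $c$ thus contribute at least $\bar l_{c+r}-\bar l_c-1-O(\vartheta)$. As $\bar l_0=0$ and $\bar l_m=K$, summing over the $k$ values of $c$ proves the claim. Hence
$$\mathrm{opt}\ge K-k-O(\vartheta). \tag{4.2}$$

By (4.1), (4.2) and the bound on $\lambda$, for small enough $\vartheta,\zeta,\varepsilon_0$ there is a rational $w_0$ such that it is NP-hard to distinguish $\lambda\,\mathrm{opt}<w_0$ from $\mathrm{opt}\ge w_0$. This proves the statement on BPCP.

*Separation.* Scale the weights and $w_0$ so that all are at most 1. Let $\bar x$ equal $w$ on the existing edges, and add the edge $e=st$ with $\bar x_e=w_0$. Join every pair of original nodes other than $\{s,t\}$ by a new path with $K-1$ edges. Extend each edge of these paths to a triangle, using a new node. The edges of the paths and triangles get value 1, and all remaining pairs of nodes get value 0.

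The edges of value 1 include a connected spanning graph in which every edge lies on a triangle. So $\bar x$ satisfies the cut and trivial inequalities. Each edge other than $e$ with positive value lies on a cycle of length at most $K$ whose other edges have value 1. Its cycle inequalities are therefore satisfied.

An $(s,t)$-path of positive edges through a new node has at least $K$ edges. So the optimum of BPCP for $\bar x$, with $e$ deleted, is still $\mathrm{opt}$. If $\mathrm{opt}\ge w_0$, no cycle inequality is violated. If $\lambda\,\mathrm{opt}<w_0$, Lemma 1 gives one with $\lambda\bar x(T^e_\Pi)<\bar x_e$. An algorithm for $\lambda$-separation distinguishes the two cases. □

**Corollary 1.** *Assume (UG).*

*(a) There is a constant $C$ such that, for every fixed $K$, $\lambda$-separation is NP-hard when $1\le\lambda\le\frac{(\sqrt3-1)^2}{3}K-C$. Here $(\sqrt3-1)^2/3=0.1786\ldots$*

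*(b) For $K=5$, $\lambda$-separation is NP-hard when $1\le\lambda<4/3$.*

*Proof.* For (a), take $r=3$ and $k=\lceil K/\sqrt3\rceil$ in Theorem 2. For (b), take $r=2$ and $k=3$. □

The factor in (b) matches the $4/3$-approximation algorithm of [2].

**Remark 2.** *Under (UG), BPCP is NP-hard to approximate within a factor $\Omega(B)$ also in simple undirected graphs with unit weights.*

*Proof.* In the BPCP instances built above, the total weight and the gap between (4.1) and (4.2) are constants. We may therefore round the weights to multiples of a sufficiently small inverse polynomial, and scale them to polynomially bounded integers. Replace each edge of weight $j$ by $j$ internally disjoint paths of two edges, and take $B=2K-2$ or $B=2K-1$. □

## 5. Concluding remarks

We have shown that the cycle inequalities can be separated in randomized polynomial time within a factor $(0.19+o(1))K$. Under (UG), and unless NP has randomized polynomial time algorithms, the coefficient of $K$ cannot be brought below $0.1786$. Its exact value remains open. The weights in Table 1 were chosen so that they can be checked by hand, and we do not claim that they are optimal.

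For the small ring bounds met in practice, separation is exact when $K\le4$ by [4], and under (UG) the best factor for $K=5$ is $4/3$. The next case is $K=6$, where Theorem 2 with $r=2$ and $k=4$ gives the lower bound $3/2$, and [2] gives the upper bound $7/4$.

## References

1. G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, and M. Skutella. Length-bounded cuts and flows. *ACM Transactions on Algorithms*, 7(1), 2010.
2. E. Chlamtáč and P. Kolman. How to cut a ball without separating: Improved approximations for length bounded cut. In *Proceedings of APPROX/RANDOM*, 2020.
3. B. Fortz, M. Labbé, and F. Maffioli. Solving the two-connected network with bounded meshes problem. *Operations Research*, 48(6):866–877, 2000.
4. B. Fortz, A.R. Mahjoub, S.T. McCormick, and P. Pesneau. Two-edge connected subgraphs with bounded rings: Polyhedral results and Branch-and-Cut. *Mathematical Programming*, 105(1):85–111, 2006.
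5. M.X. Goemans and D.P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42(6):1115–1145, 1995.
6. S. Khot. On the power of unique 2-prover 1-round games. In *Proceedings of STOC*, 2002.
7. S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37(1):319–357, 2007.
8. A. Kumar, R. Manokaran, M. Tulsiani, and N.K. Vishnoi. On LP-based approximability for strict CSPs. In *Proceedings of SODA*, 2011.
9. E. Lee. Improved hardness for cut, interdiction, and firefighter problems. In *Proceedings of ICALP*, 2017. Statement numbers refer to arXiv:1607.05133.
10. A.R. Mahjoub and S.T. McCormick. Max Flow and Min Cut with bounded-length paths: complexity, algorithms, and approximation. *Mathematical Programming*, 124:271–284, 2010.
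11. E. Mossel. Gaussian bounds for noise correlation of functions. *Geometric and Functional Analysis*, 19:1713–1756, 2010.
12. OpenAI. The Unique Games Theorem. Preprint, September 2026, github.com/openai/math.
13. P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *Proceedings of STOC*, 2008.
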